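# Stability and Finite-Dimensional Behaviour of Cumulative Step Length Adaptation on Noisy Ridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean value calculation by Arnold and Beyer predicts that the $(\mu/\mu,\lambda)$-ES with cumulative step length adaptation advances on the noisy parabolic ridge at the normalised rate $(1-\zeta^2)/2$ for every noise level $\zeta<1$, however the noise varies with the distance from the axis. This paper analyses the stochastic process itself, for fixed population sizes, large dimension $N$, and cumulation parameter $N^{-1/2}$. The ridge has exponent $\alpha>1$, and the strength of the Gaussian noise is proportional to the $k$th power of the distance. For $k\le\alpha$ and $\zeta<1$, with high probability, a small neighbourhood of the predicted state is reached in $O(N)$ steps from any fixed initial distance and mutation strength, and is kept for $\exp(\Theta(\sqrt N))$ steps. For $k>\alpha$ that state loses stability at an explicit noise level below one. On the parabolic ridge with cubic noise and standard damping, the limiting progress rate is zero for almost every initial state once $\zeta^2\ge5/7$. For runs attracted by a stable state on the parabolic ridge, the $N^{-1/2}$ term of the progress rate is determined, including the effect of fluctuations. With uniform noise of any level on that ridge, a shortened target path length brings the limiting rate arbitrarily close to that of the best constant mutation strengths.

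**Keywords:** Evolution strategies, cumulative step length adaptation, ridge functions, noise, stability, fluctuations

## 1. Introduction

Evolution strategies search $\mathbb R^N$ by sampling Gaussian perturbations of a search point and recombining the best of them. Their performance depends on the size of the perturbations, which is commonly controlled by cumulative step length adaptation [14]. What is known about that mechanism comes largely from model functions. Ridges are among the more demanding ones, as they reward long steps along an axis and penalise the lateral spread that such steps cause.

Oyman and Beyer [15] treat the $(\mu/\mu,\lambda)$-ES with constant mutation strength on the parabolic ridge. Arnold and Beyer [3] add noise and cumulative step length adaptation. In the variables of Section 2.2, their main result is the stationary state
$$\rho=1,\qquad \sigma^*=\sqrt{\frac{1-\zeta^2}{2}},\qquad \varphi=\frac{1-\zeta^2}{2}\tag{1}$$
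for the distance from the axis, the mutation strength, and the progress rate. It is given for all $\zeta<1$ and for uniform, quadratic, and cubic noise alike. The derivation replaces random quantities by their means and solves for a fixed point as $N\to\infty$. It does not show that the strategy approaches that point, and the treatment of $N$-dependent terms and of fluctuations is posed as an open problem.

Arnold [2] and Arnold and MacLeod [4] carry the mean value approach to other ridge exponents. Omeradzic and Beyer [13] retain further terms on the sphere, but also neglect fluctuations. Rigorous results are available for linear functions [6] and, without a search path, for scaling-invariant functions [16] and near nondegenerate local minima [8]. None of these covers Eq. (1).

This paper considers ridges with exponent $\alpha>1$ and normalised noise strength $\zeta\rho^k$, for fixed $\mu$ and $\lambda$, cumulation parameter $N^{-1/2}$, and large $N$. It establishes four results.

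- For $k\le\alpha$ and $\zeta<1$, Eq. (1) describes the actual process from any fixed initial distance and mutation strength. The error bounds hold over exponentially long periods, and the order of the exponent is optimal (Theorem 1).
- For $k>\alpha$, the state (1) is unstable above an explicit level $\zeta_c<1$. If $k\ge2\alpha-1$, the limiting progress rate is then zero for almost every initial state (Theorem 2). In the cubic case of [3], Eq. (1) thus fails on the whole interval $\sqrt{5/7}\le\zeta<1$.
- For runs attracted by a stable state (1) on the parabolic ridge, the first finite-dimensional correction to the progress rate is obtained in closed form (Theorem 3).
- On the parabolic ridge with uniform noise, shortening the target length of the search path yields limiting rates arbitrarily close to $1$ at every noise level (Corollary 1). The rate in Eq. (1) never exceeds $1/2$ and vanishes at $\zeta=1$.

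The proofs use the ODE and perturbed test function methods of stochastic approximation [12]. Related high-dimensional limits are known for stochastic gradient descent [5].

Section 2 describes the strategy, the objective, and two tools. Section 3 computes the expected progress vector and studies the resulting planar differential equation. Section 4 relates that equation to the strategy and proves the theorems. Section 5 lists the questions that remain open.

## 2. Preliminaries

This section fixes the algorithm and the normalisations, which follow [3], and quotes two known results.

### 2.1. The $(\mu/\mu,\lambda)$-ES

Fix integers $1\le\mu<\lambda$. The average of the $\mu$ largest of $\lambda$ independent standard normal variables has mean $c_{\mu/\mu,\lambda}>0$. Denote its variance by $v/\mu$, and put $a=\mu c_{\mu/\mu,\lambda}^2$.

In step $t$ the strategy evaluates $\lambda$ offspring $\mathbf x_t+\sigma_t\mathbf z^{(i)}$, where the $\mathbf z^{(i)}$ are independent standard normal vectors. Let $\mathbf w_t$ be $\mu^{-1/2}$ times the sum of the $\mathbf z^{(i)}$ belonging to the $\mu$ largest measured values. The search point, search path, and mutation strength become
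$$\mathbf x_{t+1}=\mathbf x_t+\sigma_t\mathbf w_t/\sqrt\mu,\qquad \mathbf s_{t+1}=(1-c)\mathbf s_t+\sqrt{c(2-c)}\,\mathbf w_t,\tag{2}$$
$$\sigma_{t+1}=\sigma_t\exp\left(\frac{\|\mathbf s_{t+1}\|^2-N+2ab\sqrt N}{2DN}\right).\tag{3}$$
Throughout, $c=N^{-1/2}$ and $D=\delta\sqrt N$, with constants $\delta>0$ and $b\ge0$. The strategy of [3] has $\delta=1$ and $b=0$. A positive $b$ shortens the target length of the path. Enlarging the mutation strength to counter noise is an established idea, see for example [11].

### 2.2. The Noisy Ridge

For $\alpha>1$ and $d>0$, the task is to maximise
$$f(\mathbf x)=x_1-\frac{N}{2\alpha d}\rho^\alpha,\qquad \rho=\|\mathbf y\|,\qquad \mathbf y=\frac{2d}{N}\mathbf x_{2\ldots N},$$
where $\mathbf x_{2\ldots N}=(0,x_2,\ldots,x_N)$. For $\alpha=2$ this is the parabolic ridge of [3]. A vector $\mathbf z$ has an axial coordinate $z_1$, a central coordinate $z_A=-\mathbf z\cdot\mathbf y/\rho$, and a lateral component $\mathbf z_B$ orthogonal to both of these directions.

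Each evaluation is disturbed by an independent term $\sigma_\epsilon z_\epsilon$, with $z_\epsilon$ standard normal. Put $\sigma^*=\sigma d/(\mu c_{\mu/\mu,\lambda})$, and assume that
$$\frac{\sigma_\epsilon d}{\mu c_{\mu/\mu,\lambda}}=\zeta\rho^k,\qquad \zeta\ge0,\quad k\ge0.$$
As in the analysis in [3], $\rho$ here refers to the search point. The normalised progress rate realised in the first $t$ steps is
$$\bar\varphi_t=\frac{d}{at}(x_{1,t}-x_{1,0}).$$

Write $\ell=\ln\sigma^*$, $X=(\rho^2,\ell)\in(0,\infty)\times\mathbb R$, and $Y=\|\mathbf s\|^2/N-1$. The initial values $X_0$ and $Y_0\in[-1,1]$ do not depend on $N$. This includes the usual choice $\mathbf s_0=\mathbf 0$. The initial relaxation of the path shifts $\ell$, so that the effective initial state is
$$X^\circ=X_0+\bigl(0,\,Y_0/(4\delta)\bigr).$$

Constants $C$, and those in $O(\cdot)$, may depend on the fixed parameters, the initial values, and the compact set $K$ and window length $T$ in use. They do not depend on $N$, on time, or on the tolerances $\eta$ and $\varepsilon$ below. The dimension $N$ is always assumed to be sufficiently large. Expectation given the history before step $t$ is denoted by $\mathrm E_t$.

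### 2.3. Two Results from Probability and Stability Theory

A variable $G_j$ determined in step $j$ is called *subexponential* if $\mathrm E_j\exp(|G_j|/C)\le2$.

LEMMA 1. *For subexponential $G_j$, finitely many real weights $u_j$, and $x>0$,*
$$\Pr\Bigl(\Bigl|\sum_ju_j(G_j-\mathrm E_jG_j)\Bigr|>x\Bigr)\le2\exp\left(-\frac1C\min\left\{\frac{x^2}{\sum_ju_j^2},\frac{x}{\max_j|u_j|}\right\}\right).$$

This is Bernstein's inequality. The proof for independent variables in [17, Section 2.8] applies when the moment generating functions are taken conditionally.

A zero of a vector field is a *sink* (a *source*) if all eigenvalues of the Jacobian there have negative (positive) real parts.

LEMMA 2 (Feßler [7], Gutierrez [9]). *If a $C^1$ vector field on $\mathbb R^2$ has a zero, and its Jacobian has negative trace and positive determinant everywhere, then every solution converges to that zero.*

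## 3. The $(\mu/\mu,\lambda)$-ES on the Noisy Ridge

This section first estimates the moments of a single step. It then analyses the differential equation that Section 4 will show to govern the strategy.

### 3.1. Expected Progress Vector

Define the following smooth functions of $X$:
$$h=\rho^{\alpha-1},\qquad \vartheta=\frac{\zeta\rho^k}{\sigma^*},\qquad W=\sqrt{1+h^2+\vartheta^2},\qquad \kappa=2\sqrt a\,\sigma^*,\qquad \varphi=\frac{\sigma^*}{W},$$
$$m_1=\frac{\sqrt a}{W},\qquad m_A=\frac{\sqrt a\,h}{W},\qquad \chi=\frac{1+h^2}{W^2}(a+v-1)-\frac{\kappa m_A}{\rho}.$$
The terms $m_1$ and $m_A$ appear in [2, 3], and a counterpart of $\chi$ for the sphere appears in [1]. The next lemma supplies error bounds.

LEMMA 3. *For every unit vector $\mathbf u$ determined before step $t$, the variables $\mathbf u\cdot\mathbf w$, $c(\|\mathbf w\|^2-N)$, and $c(\|\mathbf w_{2\ldots N}\|^2-N)$ are subexponential. The conditional law of $\mathbf w_B$ is invariant under orthogonal maps of the lateral space. Uniformly for $X_t$ in a compact set,*
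$$\mathrm E_tw_1=m_1+O(N^{-2/3}),\quad \mathrm E_tw_A=m_A+O(N^{-2/3}),\quad \mathrm E_t\|\mathbf w\|^2=N+\chi+O(N^{-1/6}).$$

*Proof.* The vector $\mathbf w$ is one of $\binom\lambda\mu$ standard normal vectors, one for each possible selection. Bounding each absolute value by the sum over all selections proves the first claim. The second holds because a common orthogonal map of the $\mathbf z_B^{(i)}$ changes no measured value.

Put $\xi=2d\sigma/N=\sqrt\mu\,\kappa/N$ and $B_i=\|\mathbf z_B^{(i)}\|^2-(N-2)$. Offspring $i$ has squared standardised distance
$$\rho_i^2=\rho^2-2\xi\rho z_A^{(i)}+\xi^2\bigl((z_A^{(i)})^2+B_i+N-2\bigr)$$
and is ranked by $z_1^{(i)}+\vartheta z_\epsilon^{(i)}-\rho_i^\alpha/(\alpha\xi)$. With probability $1-O(1/N)$, all $|z_A^{(i)}|\le\ln N$ and all $|B_i|\le N$. By Taylor's theorem, the ranking quantity then equals a common constant plus $g_i+e_i+O(N^{-1}\ln^2N)$, where
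$$g_i=z_1^{(i)}+hz_A^{(i)}+\vartheta z_\epsilon^{(i)},\qquad e_i=-\tfrac12\xi\rho^{\alpha-2}B_i.$$
The $g_i$ are independent normal variables of variance $W^2\ge1$, and they are independent of $\mathbf e=(e_i)$. Ranking by $g_i+e_i$ therefore changes the selection with probability $O(N^{-1}\ln^2N)$. By Hölder's inequality with exponents $4$ and $4/3$, it changes the means of $w_1$, $w_A$, and $c(\|\mathbf w\|^2-N)$ by $O(N^{-2/3})$. It thus suffices to treat this ranking.

Given $\mathbf e$, consider the means of $w_1$, $w_A$, and $w_1^2+w_A^2$, and the probability $\Pi_i(\mathbf e)$ that offspring $i$ is selected. The pair $(z_1^{(i)},z_A^{(i)})$ equals $(1,h)g_i/W^2$ plus a centred normal residual independent of $g_i$. Hence each of these quantities is a sum of integrals, over fixed cones, of a polynomial times a Gaussian density, both translated by $\mathbf e$. Their first and second derivatives in $\mathbf e$ are therefore bounded. At $\mathbf e=\mathbf 0$ the three means are
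$$m_1,\qquad m_A,\qquad 2+(1+h^2)(a+v-1)/W^2.$$
Since $\mathrm E\mathbf e=\mathbf 0$ and $\mathrm E\|\mathbf e\|^2=O(1/N)$, averaging over $\mathbf e$ alters them by $O(1/N)$.

The directions of the $\mathbf z_B^{(i)}$ are independent of their lengths and of the selection, so
$$\mathrm E\|\mathbf w_B\|^2-(N-2)=\frac1\mu\sum_i\mathrm E[B_i\Pi_i(\mathbf e)].$$
Differentiating the Gaussian density gives $\partial_i\Pi_i(\mathbf 0)=\mu c_{\mu/\mu,\lambda}/(\lambda W)$. Moreover, $\mathrm E[B_ie_j]$ vanishes for $j\ne i$ and equals $-\xi\rho^{\alpha-2}(N-2)$ for $j=i$. A first order expansion of $\Pi_i$ shows that the right hand side is $-\kappa m_A/\rho+O(N^{-1/2})$. ∎

### 3.2. Distance from the Ridge Axis and Mutation Strength

Consider $\dot X=F(X)$, where
$$F_1=\kappa^2-2\kappa\rho m_A,\qquad F_2=\frac1\delta\left(m_1^2+m_A^2-\frac{\kappa m_A}{\rho}+ab\right).\tag{4}$$
The flow $\Phi_\tau$ exists for all $\tau\ge0$. Indeed, the inequalities $F_2\le a(1+b)/\delta$, $F_1\le\kappa^2$, $F_1\ge-a\rho^2$, and $F_2\ge-\sqrt a\,\kappa/(\delta\rho)$, used in that order, confine solutions to compact sets on bounded time intervals.

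Put $r=\ln\rho$, $\nu=k-\alpha$, and
$$\beta=1+h^{-2},\qquad n=\zeta^2e^{2\nu r},\qquad \omega=\beta e^{2(\ell-r)},\qquad \theta=\sqrt{\omega+n}=\frac{\sigma^*W}{\rho h}.$$
Dividing the field by the positive factor $a\sigma^{*2}/(\rho^2\theta)$ preserves its oriented orbits. The result is the following system on $\mathbb R^2$:
$$r'=2(\theta-1),\qquad \ell'=\Psi(\theta,r):=\frac1\delta\left(\frac\beta\theta-2+\frac{b\beta\theta}{\theta^2-n}\right).\tag{5}$$
With $A=2\alpha-2(\alpha-1)/\beta\ge2$, the partial derivatives of $\theta$ satisfy
$$2\theta\theta_r=-A\omega+2\nu n,\qquad \theta\theta_\ell=\omega.\tag{6}$$

Values at a zero $\hat X$ of $F$ carry a hat. Zeros are characterised by $\theta=1$, $\hat n<1$, and $\hat\beta\,(1+b/(1-\hat n))=2$. Consequently
$$\hat\sigma^{*2}=\hat\rho^2\,\frac{1-\hat n+b}{2},\qquad \hat\varphi=\hat\rho^{2-\alpha}\,\frac{1-\hat n+b}{2}.\tag{7}$$
For $b=0$ there is a zero exactly when $\zeta<1$, and it is the known state (1).

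#### 3.2.1. Noise Growing No Faster than the Ridge

For $k\le\alpha$, let $n_\infty=\lim_{\rho\to\infty}n$. This is $\zeta^2$ if $k=\alpha$ and $0$ otherwise.

LEMMA 4. *Let $k\le\alpha$. If $b=0$ and $\zeta<1$, or if $0<b<1-n_\infty$, then $F$ has a sink that attracts every solution.*

*Proof.* A zero exists for $b=0$. For $b>0$, the function $\beta(1+b/(1-n))$ of $r$ decreases on the interval $\{n<1\}$ from $\infty$ to $1+b/(1-n_\infty)<2$, so a zero exists as well.

As $\nu\le0$, the inequalities $\theta_r<0<\theta_\ell$, $\Psi_\theta<0$, and $\Psi_r<0$ hold everywhere. The Jacobian of Eq. (5) thus has trace $2\theta_r+\Psi_\theta\theta_\ell<0$ and determinant $-2\theta_\ell\Psi_r>0$. Lemma 2 applies. ∎

#### 3.2.2. Rapidly Growing or Strong Noise

Define
$$\Lambda=\Bigl(\alpha+1+\frac2\delta\Bigr)(1-\zeta^2)-2\nu\zeta^2\qquad\text{and, for }k>\alpha,\qquad \zeta_c=\sqrt{\frac{\alpha+1+2/\delta}{2k-\alpha+1+2/\delta}}.\tag{8}$$
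For $k>\alpha$ one has $\zeta_c<1$, and $\Lambda$ has the sign of $\zeta_c-\zeta$.

LEMMA 5. *Let $b=0$.*

*(a) If $k>\alpha$, the state (1) is a sink for $\zeta<\zeta_c$ and a source for $\zeta_c<\zeta<1$.*

*(b) If $k>\alpha$, then $\rho\to\infty$ and $\varphi\to0$ along every solution that meets $\{n\ge1\}$.*

*(c) If $k\ge2\alpha-1$ and $\zeta\ge\zeta_c$, the solution from Lebesgue almost every point meets $\{n\ge1\}$.*

*(d) If $\zeta\ge1$, then $\varphi\to0$ along every solution.*

*Proof.* Work with Eq. (5). Since $\sigma^{*2}\beta\le\theta^2\rho^2$,
$$\left(\sigma^{*2}-\frac{\rho^2}{2\delta}\right)'\le\frac2\delta\,(\rho^2-2\sigma^{*2}).$$
So if $r$ is bounded above along a forward solution, then so is $\ell$. As $r'\ge-2$ and $\ell'\ge-2/\delta$, such a solution exists for all positive times. By Eq. (6), the divergence of the field is
$$\operatorname{div}=-A\theta+\frac{(A+2\nu)n}{\theta}-\frac{\beta}{\delta\theta}+\frac{\beta n}{\delta\theta^3}.$$

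(a) At the state (1) the divergence is $-\Lambda$. The determinant $-2\theta_\ell\Psi_r$ is positive because $\beta$ decreases in $r$.

(b) Where $n\ge1$, one has $\theta>\sqrt n\ge1$, so $r$ and $n$ keep increasing. Then $r'$ is eventually bounded away from zero, and $r\to\infty$. Once $r>0$ and $\theta>1$, the variable $\ell$ decreases. Hence $\varphi\le\sigma^*/h\to0$.

(c) The idea, as in Dulac's criterion, is to find a measure that the flow expands. Put $q=\theta-1=r'/2$. The relations $\theta^{-1}\ge1-q$, $\theta^{-3}\ge1-3q$, and $\beta/\theta=2+\delta\ell'$ give
$$\operatorname{div}\ge\Gamma-\ell'-q\bigl(A+(A+2\nu)n+3\beta n/\delta\bigr),\qquad \Gamma=-A+\Bigl(A+2\nu+\frac\beta\delta\Bigr)n-\frac2\delta,$$
with strict inequality if $q\ne0$. In terms of $u=\beta-1$ and $j=\nu/(\alpha-1)\ge1$, one has $n=\zeta^2u^{-j}$ and
$$\Gamma=-2\alpha-\frac2\delta+\frac{2(\alpha-1)}{1+u}+\zeta^2\left(\Bigl(2+2\nu+\frac1\delta\Bigr)u^{-j}+\frac{u^{1-j}}{\delta}+\frac{2(\alpha-1)u^{1-j}}{1+u}\right).$$
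Every term is convex and nonincreasing in $u$, and the value at $u=1$ is $-\Lambda\ge0$. Thus $\Gamma\ge\Gamma_1(2-\beta)$ for a constant $\Gamma_1\ge0$. Also $2-\beta\ge-\delta\ell'-\beta q$, again because $\theta^{-1}\ge1-q$. Together,
$$\operatorname{div}+(1+\delta\Gamma_1)\ell'+\phi(r)r'\ge0,\qquad \phi=\tfrac12\bigl(A+(A+2\nu)n+3\beta n/\delta+\Gamma_1\beta\bigr)\ge1,$$
and the first inequality is strict off the null set $\{\theta=1\}$.

Give the $(r,\ell)$-plane the measure with density $\exp\bigl((1+\delta\Gamma_1)\ell+\int_0^r\phi\bigr)$. Let $S_M$ be the set of points whose forward orbit stays in $\{r\le M,\ \ell\le M\}$. It has finite measure, and the time one map sends it injectively into itself. By Liouville's formula, the Jacobian of that map with respect to the new measure exceeds $1$ almost everywhere on $S_M$. Hence $S_M$ is a null set. Along solutions starting outside $\bigcup_{M\in\mathbb N}S_M$, the variable $r$ is unbounded above, and so is $n$.

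(d) Where $\theta=1$, one has $n<1$ and $\theta'=\omega(\beta-2)/\delta$. The interval $\{n<1\}$ does not contain $r=0$, so $\beta-2$ has a fixed nonzero sign on it. Therefore $\theta-1$ vanishes at most once, and $r$ is eventually monotone.

If $r\to\infty$, conclude as in (b). If $r\to-\infty$, then eventually $\theta<1$ and $\ell'>0$, which gives the contradiction $\omega\to\infty$. Otherwise $r$ converges and $\int|\theta-1|<\infty$. Since $\theta'$ is bounded while $1/2\le\theta\le2$, it follows that $\theta\to1$, and so $\omega$ converges. A positive limit would give a zero of $F$, and there is none. Hence $\varphi\le\sigma^*\to0$. ∎

## 4. Cumulative Step Length Adaptation

This section returns to the stochastic process. The search path is eliminated first, with explicit error bounds. The theorems on the mutation strength and the progress rate follow.

### 4.1. Accumulated Search Path

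Put $\gamma=c(2-c)$, $\mathbf p=\sqrt{c/(2-c)}\,\mathbf s$, and $P=\rho p_A=-\mathbf p\cdot\mathbf y$. Equation (2) gives $\mathbf p_{t+1}=(1-c)\mathbf p_t+c\mathbf w_t$ and $\mathbf y_{t+1}=\mathbf y_t+\kappa\mathbf w_{2\ldots N}/N$. Multiplying out yields the exact recursions
$$\begin{aligned}\rho_{t+1}^2&=\rho_t^2+R_t/N, & p_{1,t+1}&=(1-c)p_{1,t}+cw_{1,t},\\ P_{t+1}&=(1-c)P_t+cQ_t, & Y_{t+1}&=(1-\gamma)Y_t+2c\gamma U_t,\end{aligned}\tag{9}$$
where
$$\begin{aligned}R&=-2\kappa\rho w_A+\kappa^2\|\mathbf w_{2\ldots N}\|^2/N,\\ Q&=\rho w_A-\kappa\|\mathbf w_{2\ldots N}\|^2/N-c(1-c)\kappa\,\mathbf p\cdot\mathbf w_{2\ldots N},\\ U&=(1-c)\,\mathbf p\cdot\mathbf w+\tfrac c2(\|\mathbf w\|^2-N).\end{aligned}$$
Equation (3) reads $\ell_{t+1}-\ell_t=cY_{t+1}/(2\delta)+ab/(\delta N)$. The corrected variable
$$L=\ell+\frac{c(1-\gamma)}{2\delta\gamma}Y\qquad\text{therefore satisfies}\qquad L_{t+1}-L_t=\frac{U_t+ab}{\delta N}.\tag{10}$$
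Write $Z=(\rho^2,L)$. Then $|Z-X|\le|Y|/(4\delta)$ and $Z_0=X^\circ+O(c)$.

Suppose that $X_t$ lies in a compact set and $Y_t\le3$, so that $\|\mathbf p_t\|\le2c^{-1/2}$. By Lemma 3, the five variables $w_1$, $\sigma^*w_1$, $R$, $Q$, and $c^{1/2}U$ are subexponential. With $\bar P=\rho m_A-\kappa$, the same lemma gives
$$\begin{aligned}\mathrm E_tR&=F_1+O(N^{-2/3}),\\ \mathrm E_tQ&=\bar P-c\kappa m_Ap_A+O(N^{-2/3}),\\ \mathrm E_tU&=(1-c)(m_1p_1+m_Ap_A)+c\chi/2+O\bigl((1+|p_1|+|p_A|)N^{-2/3}\bigr).\end{aligned}\tag{11}$$
If in addition $p_1$ and $p_A$ are bounded, then $U-(1-c)\mathbf p_B\cdot\mathbf w_B$ has a bounded second moment. Orthogonal invariance gives $\mathrm E_t(\mathbf p_B\cdot\mathbf w_B)^2=\|\mathbf p_B\|^2\,\mathrm E_t\|\mathbf w_B\|^2/(N-2)$, and hence
$$\mathrm E_tU^2=\frac{1+Y_t+o(1)}{2c}.\tag{12}$$

LEMMA 6. *Let $K\subset(0,\infty)\times\mathbb R$ be compact with $X_0\in K$, let $t_K$ be the first time at which $X_t\notin K$, and let $T\in\mathbb N$. There are $C,\eta_0>0$ such that, for $c^{1/2}\le\eta\le\eta_0$ and $H\in\mathbb N$, the following holds with probability at least $1-CHN\exp(-\eta^2\sqrt N/C)$. For all $0\le s\le t\le\min(H,t_K)$ with $t-s\le TN$,*
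$$|Y_t|\le2e^{-ct}+C\eta^2\le3,\tag{13}$$
$$\bigl|Z_t-\Phi_{(t-s)/N}(Z_s)\bigr|+\frac1N\Bigl|\frac da(x_{1,t}-x_{1,s})-\sum_{j=s}^{t-1}\varphi(Z_j)\Bigr|\le C\eta.\tag{14}$$
*For all $t<\min(H,t_K)$,*
$$|X_{t+1}-X_t|\le Cc\,(e^{-ct}+\eta^2),\tag{15}$$
$$|p_{1,t}-m_1(X_t)|+|P_t-\bar P(X_t)|\le C(\eta+c^{-1/2}e^{-ct/2}).\tag{16}$$

*Proof.* Let $t_*$ be the minimum of $H$, $t_K$, and the first time at which $Y_t>3$. Set the five subexponential variables to zero from $t_*$ on, and write $\tilde G_j=G_j-\mathrm E_jG_j$ for any of them. Lemma 1, the subexponential tail of $R$, and a union bound over $O(HN)$ events show that, with the stated probability,
$$\Bigl|\sum_{j<t}\gamma'(1-\gamma')^{t-1-j}\tilde G_j\Bigr|\le\eta,\qquad \Bigl|\frac1N\sum_{j=s}^{t-1}\tilde G_j\Bigr|\le c^{1/2}\eta,\qquad |R_t|\le\frac{\eta^2}{c}$$
for $\gamma'\in\{c,\gamma\}$ and all $s\le t\le H$ with $t-s\le TN$. The rest of the argument takes place on this event, up to time $t_*$.

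The conditional means of $w_1$ and $Q$ are bounded. Solving the recursions (9) gives $|p_{1,t}|+|P_t|\le C(1+c^{-1/2}e^{-ct})$, and by Eq. (11) the same bound holds for $|\mathrm E_tU|$. Since $1-\gamma\le e^{-2c}$, solving the recursion for $Y$ yields
$$|Y_t|\le e^{-2ct}+C\bigl(c+c^{1/2}e^{-ct}+c^{1/2}\eta\bigr).$$
This proves Eq. (13) for small $\eta_0$, and shows that $t_*=\min(H,t_K)$. Equation (15) follows from the update of $\ell$ and the bound on $R_t$.

By Eq. (15), $|X_t-X_j|\le C(e^{-cj}+c(t-j)\eta^2)$ for $j\le t$. Therefore
$$\sum_{j<t}c(1-c)^{t-1-j}|X_t-X_j|\le C\bigl((1+ct)e^{-ct}+\eta^2\bigr).$$
The means of $w_1$ and $Q$ differ from the Lipschitz functions $m_1$ and $\bar P$ by $O(c^{1/2})$. Solving the recursions for $p_1$ and $P$ once more thus gives Eq. (16).

As $m_1^2+m_A\bar P/\rho+ab=\delta F_2$, Eqs. (11) and (16) imply
$$\mathrm E_tU+ab=\delta F_2(X_t)+O(\eta+c^{-1/2}e^{-ct/2}).\tag{17}$$
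Sum the increments of $Z$ over $[s,t)$. The transient in Eq. (17) contributes $O(c^{-3/2}/N)=O(\eta)$, and the martingale terms contribute $O(\eta)$. By Eq. (13), so does replacing $X_j$ with $Z_j$. Hence
$$Z_t=Z_s+\frac1N\sum_{j=s}^{t-1}F(Z_j)+O(\eta).$$
The points $\Phi_{(j-s)/N}(Z_s)$ satisfy the same relation with error $O(1/N)$. All arguments of $F$ lie in a fixed compact rectangle, so Gronwall's inequality bounds the first term of Eq. (14). The second term is bounded by the same summation, since $(d/a)(x_{1,j+1}-x_{1,j})=\sigma_j^*w_{1,j}/\sqrt a$ has mean $\varphi(X_j)+O(N^{-2/3})$. ∎

### 4.2. Mutation Strength and Progress Rate

THEOREM 1. *Assume one of the following.*

*(S1) $k\le\alpha$, and either $b=0$ and $\zeta<1$, or $0<b<1-n_\infty$. The initial state $X_0$ is arbitrary.*

*(S2) $k>\alpha$, $b=0$, $\zeta<\zeta_c$, and $X^\circ$ lies in the basin of attraction of the sink (1).*

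*Let $\hat X$ be the zero of $F$, which for $b=0$ is given by Eq. (1). There are $C,\eta_0>0$ with the following properties.*

*(a) Let $CN^{-1/4}\sqrt{\ln N}\le\eta\le\eta_0$. With probability at least $1-\exp(-\eta^2\sqrt N/C)$, all times $1\le t\le\exp(\eta^2\sqrt N/C)$ satisfy*
$$|X_t-\hat X|\le C\bigl(\eta+e^{-t/(CN)}\bigr),\qquad |\bar\varphi_t-\hat\varphi|\le C(\eta+N/t).$$

*(b) For every sufficiently small fixed $\varepsilon>0$, with probability tending to one, $|X_t-\hat X|>\varepsilon$ for some $t$ with $N^2\le t\le\exp(C\varepsilon^2\sqrt N)$.*

*Proof.* (a) By Lemmas 4 and 5, $\hat X$ is a sink that attracts $X^\circ$. Its basin is open. Take a compact neighbourhood $K_0$ of $\{X^\circ,\hat X\}$ in the basin, containing a ball of radius $r_0$ about $\hat X$. On $K_0$,
$$|\Phi_\tau(X)-\hat X|\le Ce^{-\tau/C}|X-\hat X|.$$
Choose $T\in\mathbb N$ such that $|\Phi_T(X)-\hat X|\le\frac12\min(r_0,|X-\hat X|)$ on $K_0$. Let $K$ be a compact neighbourhood of $\Phi_{[0,T]}(K_0)$, further enlarged by $3/(4\delta)$ in both directions of $\ell$.

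Consider the event of Lemma 6, with $\eta_0$ small, and proceed by induction over blocks of $TN$ steps. If $Z_{iTN}\in K_0$, then Eqs. (13) and (14) rule out an exit of $X_t$ from $K$ in the next block. They also give $Z_{(i+1)TN}\in K_0$ and
$$|Z_{(i+1)TN}-\hat X|\le\tfrac12|Z_{iTN}-\hat X|+C\eta.$$
So $t_K>H$, and both $Z_t$ and $X_t$ are within $C(\eta+e^{-t/(CN)})$ of $\hat X$. Summing the second term of Eq. (14) over the blocks gives the bound on $\bar\varphi_t$. Finally, take $H=\lceil\exp(\eta^2\sqrt N/C)\rceil$ with $C$ large. The lower bound on $\eta$ absorbs the factor $N$ in the failure probability.

(b) The proof is an exponential drift argument in the manner of [10]. Put $\eta=M'\varepsilon$, with a constant $M'\ge1$ to be chosen. Let $t'$ be the first time $t\ge N^2$ at which $|X_t-\hat X|>\varepsilon$ or one of Eqs. (13) and (16) fails. For $N^2\le t<t'$, put $\Delta=M\eta(L_{t+1}-L_t)/c$. Equations (10), (12), and (17) give
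$$\mathrm E_t\Delta\ge-CM\eta^2c,\qquad \mathrm E_t\Delta^2\ge M^2\eta^2c/C,\qquad \mathrm E_t|\Delta|^3\le CM^3\eta^3c^{3/2}.$$
Since $e^{\min(\Delta,1)}\ge1+\Delta+\Delta^2/2-|\Delta|^3$, a large constant $M$, independent of $M'$ and $\varepsilon$, ensures that $\mathrm E_te^{\min(\Delta,1)}\ge1+\eta^2c$.

For small $\varepsilon$, these times satisfy $|L_t-\hat\ell|\le\varepsilon+C\eta^2\le2\varepsilon$. With $B=2M\eta\varepsilon/c$, the positive process
$$\min\bigl\{\exp(M\eta(L_t-\hat\ell)/c),\ e^{B+1}\bigr\}$$
thus has drift at least $\eta^2ce^{-B}$ between $N^2$ and $t'$. Hence $\mathrm E(t'-N^2)\le e^{2B+1}/(\eta^2c)$. Here $2B=4M\eta^2\sqrt N/M'$, so for a large constant $M'$ this bound is $o(H)$, with $H$ as in (a). With probability tending to one, $t'<H$ and Eqs. (13) and (16) hold before time $H$. In that case $|X_{t'}-\hat X|>\varepsilon$. ∎

The next theorem identifies the limiting progress rate of the unmodified strategy, including the cases in which Eq. (1) fails.

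THEOREM 2. *For every $T\in\mathbb N$, in probability as $N\to\infty$,*
$$X_{TN}\to\Phi_T(X^\circ),\qquad \bar\varphi_{TN}\to\frac1T\int_0^T\varphi(\Phi_\tau(X^\circ))\,\mathrm d\tau.$$
*For $b=0$, the rate $\varphi_\infty=\lim_{T\to\infty}\lim_{N\to\infty}\bar\varphi_{TN}$ takes the following values.*

| noise exponent | noise level | initial states $X_0$ | $\varphi_\infty$ |
|---|---|---|---|
| $k\le\alpha$ | $\zeta<1$ | all | $(1-\zeta^2)/2$ |
| $k>\alpha$ | $\zeta<\zeta_c$ | a nonempty open set | $(1-\zeta^2)/2$ |
| $k>\alpha$ | $\zeta>0$ | those with $\zeta\rho_0^{k-\alpha}\ge1$ | $0$ |
| $k\ge2\alpha-1$ | $\zeta\ge\zeta_c$ | almost all | $0$ |
| any | $\zeta\ge1$ | all | $0$ |

*In the third and fourth rows, the limiting distance from the axis tends to infinity. For $b=0$, any $k>\alpha$, and $\zeta_c<\zeta<1$, the limiting trajectory converges to the state (1) only if it starts there.*

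*Proof.* Apply Lemma 6 with $H=TN$, $\eta=N^{-1/5}$, and $K$ constructed as above around $\Phi_{[0,T]}(X^\circ)$. Equations (13) and (14) exclude an exit from $K$ and give both limits. The remaining statements follow from Lemmas 4 and 5, as $X^\circ$ is a translate of $X_0$ in the direction of $\ell$. ∎

In the setting of [3], where $\alpha=2$ and $\delta=1$, the threshold is $\zeta_c^2=5/(2k+1)$. The table therefore covers every noise level for each of the exponents $k=0,2,3$ considered there. For $k=3$ the ridge is lost from $\zeta_c\approx0.845$ on, although Eq. (1) still predicts a rate of $1/7$ at that level.

COROLLARY 1. *Let $\alpha=2$, $k\le2$, and $0<b<1-n_\infty$. For every initial state, Theorem 1 holds with $\hat\varphi=(1-\hat n+b)/2>b$.*

*Proof.* Since $\hat\beta>1$, the equation $\hat\beta(1+b/(1-\hat n))=2$ implies $b<1-\hat n$. Now use Eq. (7). ∎

According to [3], the supremum of the stationary rate over constant mutation strengths is $1$ for uniform noise, and $1-\zeta^2$ for quadratic noise with $\zeta<1$. Both values are approached as $b\uparrow1-n_\infty$. For uniform noise, the choice of $b$ requires no knowledge of $\zeta$ or $d$.

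### 4.3. Finite Search Space Dimensionality

THEOREM 3. *Let $\alpha=2$ and $b=0$, and assume (S1) or (S2). If $N^4\le H\le\exp(N^{1/25})$, then*
$$\sqrt N\left(\bar\varphi_H-\frac{1-\zeta^2}{2}\right)\to\Xi$$
*in probability. With $g_0=a(1-\zeta^2)+(v-1)/a$ and $\Lambda$ from Eq. (8),*
$$\Xi=\frac{1-(2k-3)\zeta^2}{4}\,g_0-\frac{\zeta^2}{4\delta^2a\Lambda}\left(2k+1-(2k-3)\zeta^2+2\delta(k-2)^2\,\frac{1+\zeta^2}{1-\zeta^2}\right).\tag{18}$$

*Proof.* At $\hat X$ one has $m_1=m_A=\hat m:=\sqrt{a\hat\varphi}$, $\kappa=2\hat m$, $\bar P=-\hat m$, and $\hat\chi=2\hat\varphi(v-1)$.

Take $\eta=c^{9/20}$, so that $\eta^3=o(c)$ and $\eta^2\sqrt N=N^{1/20}$. By Lemma 6 and Theorem 1, with probability tending to one, all $N^2\le t\le H$ satisfy
$$|X_t-\hat X|+|p_{1,t}-\hat m|+|P_t+\hat m|\le C\eta,\qquad |Y_t|\le C\eta^2,\qquad |X_{t+1}-X_t|\le Cc\eta^2.$$
Let $\langle\cdot\rangle$ denote the average over $N^2\le t<H$. Error terms are understood in probability from here on.

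A variable with conditional variance $O(1/c)$ may be replaced under $\langle\cdot\rangle$ by its conditional mean. To see this, stop when $X_t$ leaves $K$ or $Y_t>3$, and apply Chebyshev's inequality. The error is of order $(cH)^{-1/2}=o(c)$. The first $N^2$ steps contribute $O(N^2/H)$ to $\bar\varphi_H$, and so
$$\bar\varphi_H=\langle\varphi\rangle+o(c).$$

*Step 1: averaging the path.* For a smooth function $\psi$ of $X$, Eq. (9) and summation by parts give
$$\langle\psi\,(Q-P)\rangle=-\frac1c\bigl\langle(P_{t+1}+\hat m)(\psi(X_{t+1})-\psi(X_t))\bigr\rangle+O\Bigl(\frac1{cH}\Bigr)=O(\eta^3).$$
The same argument applies to $w_1-p_1$. By Eq. (11), $\mathrm E_tQ=\bar P+2c\hat m^3+o(c)$. Therefore
$$\langle\psi\,(p_1-m_1)\rangle=o(c),\qquad \langle\psi\,(P-\bar P)\rangle=2c\hat m^3\psi(\hat X)+o(c).\tag{19}$$

*Step 2: a stationarity relation.* Let $G$ be smooth near $\hat X$, and extend it to a smooth function with compact support. The average of $N(G(Z_{t+1})-G(Z_t))$ telescopes to $O(N/H)=o(c)$. Expand its conditional mean, using $N(Z_{t+1}-Z_t)=(R,U/\delta)$.

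The third order remainder is $O(N^{-2}c^{-3/2})=o(c)$. By Eq. (12), the second order terms equal $cG_{\ell\ell}(\hat X)/(4\delta^2)+o(c)$. In the first order term, $\nabla G(Z_t)$ may be replaced by $\nabla G(X_t)$ at a cost of $O(\eta^3)$, because $\mathrm E_tR$ and $\mathrm E_tU$ are $O(\eta)$. Since $m_1p_1+m_Ap_A=O(\eta)$, Eq. (11) gives
$$\mathrm E_tU=\delta F_2+m_1(p_1-m_1)+\frac{m_A}{\rho}(P-\bar P)+\frac{c\hat\chi}{2}+o(c).$$
Equation (19) and the identity $2\hat m^4+\hat\chi/2=a\hat\varphi g_0$ now yield
$$\langle F\cdot\nabla G\rangle+\frac{ca\hat\varphi g_0}{\delta}G_\ell(\hat X)+\frac{c}{4\delta^2}G_{\ell\ell}(\hat X)=o(c).$$
For $\alpha=2$ one has $F\cdot\nabla G=a\varphi G'$, where $G'$ is the derivative along Eq. (5). For the weighted average $[\psi]=\langle\varphi\psi\rangle/\langle\varphi\rangle$, it follows that
$$[G']=-\frac{cg_0}{\delta}G_\ell(\hat X)-\frac{c\,G_{\ell\ell}(\hat X)}{2\delta^2a(1-\zeta^2)}+o(c).\tag{20}$$

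*Step 3: moments.* With $q=\theta-1$, Eqs. (5) and (6) give $\theta_\ell(\hat X)=1-\zeta^2$ and
$$r'=2q,\qquad q'=-\Lambda q-\frac{2(1-\zeta^2)}{\delta}\,r+O(\eta^2).$$
Apply Eq. (20) to $G=r,\ r^2,\ \ell,\ q^2,\ rq$ in turn. Up to $o(c)$, this gives
$$[q]=0,\qquad[rq]=0,\qquad [\beta/\theta]=2-cg_0,\qquad [q^2]=\frac{c(1-\zeta^2)}{2\delta^2a\Lambda},\qquad [r^2]=\frac{c}{2\delta a\Lambda}.$$
As $\beta/(2\theta)=1-r-q+r^2+rq+q^2+O(\eta^3)$, it follows that $[r]=[r^2]+[q^2]+cg_0/2+o(c)$.

Finally,
$$\frac{\hat\varphi}{\varphi}=\frac{\beta}{2\theta}\cdot\frac{1-\zeta^2}{1-n/\theta^2}.$$
Put $J=\zeta^2/(1-\zeta^2)$. Up to a multiple of $rq$ and $O(\eta^3)$, the second factor is
$$1+J(2\nu r-2q+2\nu^2r^2+3q^2)+4J^2(\nu^2r^2+q^2).$$
Multiplying out and using $[1/\varphi]=1/\langle\varphi\rangle$ gives
$$\frac{\hat\varphi}{\langle\varphi\rangle}=1-\frac{cg_0}{2}(1-2\nu J)+J(2\nu+5+4J)[q^2]+2\nu^2J(1+2J)[r^2]+o(c).$$
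Inverting, and inserting $\nu=k-2$ and the two second moments, gives Eq. (18). ∎

Without noise, the correction is $\Xi=(a+(v-1)/a)/4$. The second term of Eq. (18) is due to the fluctuations of the mutation strength, so a mean value calculation cannot produce it. It is negative for $\zeta>0$, and for $k>2$ it diverges as $\zeta\uparrow\zeta_c$.

## 5. Conclusions and Outlook

The location of the stationary state (1) does not depend on the noise exponent, but its stability does. If the noise grows no faster than the ridge and $\zeta<1$, the state is reached from every fixed initial state and persists for a time exponential in $\sqrt N$. For faster growth it is at best locally attracting, and it repels above the level $\zeta_c$. On the parabolic ridge, Eq. (18) gives the leading effect of finite dimensionality in the stable cases. With uniform or quadratic noise, a shorter target path recovers almost all of the progress that the standard rule gives up.

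Several questions remain. For $\alpha<k<2\alpha-1$ and $\zeta_c\le\zeta<1$, periodic behaviour of the limiting dynamics has not been excluded. The theorems cover long but finite periods and make no statement about $t\to\infty$ at fixed $N$. The constants in the error bounds have not been evaluated, so the accuracy of Eq. (18) in small dimensions is still to be tested. Populations that grow with $N$, other cumulation parameters, and nonisotropic mutations also lie outside the present analysis.

## References

1. D. V. Arnold. *Noisy Optimization with Evolution Strategies*. Kluwer, Boston, 2002.
2. D. V. Arnold. Cumulative step length adaptation on ridge functions. In *Parallel Problem Solving from Nature — PPSN IX*, pages 11–20. Springer, 2006.
3. D. V. Arnold and H.-G. Beyer. Evolution strategies with cumulative step length adaptation on the noisy parabolic ridge. Technical Report CS-2006-02, Dalhousie University, 2006.
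4. D. V. Arnold and A. MacLeod. Step length adaptation on ridge functions. Technical Report CS-2006-08, Dalhousie University, 2006.
5. G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. arXiv:2206.04030, 2022.
6. A. Chotard, A. Auger, and N. Hansen. Cumulative step-size adaptation on linear functions. arXiv:1212.0139, 2012.
7. R. Feßler. A proof of the two-dimensional Markus–Yamabe stability conjecture and a generalization. *Annales Polonici Mathematici*, 62(1):45–74, 1995.
8. A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.
9. C. Gutierrez. A solution to the bidimensional global asymptotic stability conjecture. *Annales de l'Institut Henri Poincaré C*, 12(6):627–671, 1995.
10. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.
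11. N. Hansen, A. S. P. Niederberger, L. Guzzella, and P. Koumoutsakos. A method for handling uncertainty in evolutionary optimization with an application to feedback control of combustion. *IEEE Transactions on Evolutionary Computation*, 13(1):180–197, 2009.
12. H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.
13. A. Omeradzic and H.-G. Beyer. Mutation strength adaptation of the $(\mu/\mu_I,\lambda)$-ES for large population sizes on the sphere function. arXiv:2408.09761, 2024.
14. A. Ostermeier, A. Gawelczyk, and N. Hansen. Step-size adaptation based on non-local use of selection information. In *Parallel Problem Solving from Nature — PPSN III*, pages 189–198. Springer, 1994.
15. A. I. Oyman and H.-G. Beyer. Analysis of the $(\mu/\mu,\lambda)$-ES on the parabolic ridge. *Evolutionary Computation*, 8(3):267–289, 2000.
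16. C. Touré, A. Auger, and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847, 2021.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
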